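\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\relu}{h}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\coloneq}{\mathrel{{:}{=}}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Fit}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indicator}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sparsity of One-Dimensional ReLU Networks Conditioned to Fit a Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many linear regions a randomly initialized one-dimensional (1D) ReLU network has, given that it approximates a smooth target within tolerance $\eps$. For one hidden layer with He scaling, we prove a sharp transition at an explicit width $n_c\asymp(\eps\log(1/\eps))^{-2/3}$. This width does not depend on the target and is far above the width $\asymp\eps^{-1/2}$ needed to fit it. Below $n_c$, a typical fitting network uses only $1+o(1)$ times the minimum possible number of regions, with no training, pruning, or added penalty. At width $n=\rho n_c$ with $\rho>1$, it exceeds the minimum by a factor $n^{(1-\rho^{-3/2})/4+o(1)}$. We also show that a second hidden layer can destroy this sparsity.
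\end{abstract}

\section{Introduction}

A deep neural network (DNN) with Rectified Linear Unit (ReLU) activations computes a piecewise-linear function, and the number of pieces is a standard measure of its complexity \cite{montufar}. At random initialization, the number of linear regions along a line is of the order of the number of neurons \cite{hanin}. Kogan, Jananthan, and Kepner \cite{kjk} found the leading constant for 1D networks in the infinite-width limit. \"Ozkan and Hirsch \cite{ozkan} obtained it on compact intervals starting from the finite network.

The paper \cite{kjk} also calls a network sparse relative to a target $f$ if it approximates $f$ and its expected number of regions is within a given factor of the fewest that any approximant needs. An unconditioned random network essentially never approximates $f$, so the known region counts do not say whether approximating networks tend to be sparse.

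Sparsity of this kind is known to arise from optimization. For shallow 1D classifiers, gradient flow reaches a number of regions within a constant factor of the minimum \cite{safran}, and a mean-field limit of regularized stochastic gradient descent has a bounded number of knots between data points \cite{shevchenko}. A separate line of work removes the optimizer and conditions a random network on fitting the data \cite{valle,chiang,buzaglo}. Its results concern generalization, and to our knowledge the number of regions under such a conditioned law has not been determined.

This paper asks whether a typical network that fits $f$ is already sparse. For one hidden layer we find the critical width, including its constant, and the growth exponent above it. Below the critical width the number of regions is optimal to a factor $1+o(1)$, although the network may have polynomially more neurons than it needs. For every larger depth we give an explicit condition under which this effect is absent.

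\S\ref{sec:background} fixes the model and \S\ref{sec:sparsity} defines the conditional form of sparsity. \S\ref{sec:regions} states the two theorems, which are proved in \S\ref{sec:proof} and \S\ref{sec:deep}.

\section{Background}\label{sec:background}

We write $\relu(\cdot)\coloneq\max(\cdot,0)$, and $\log$ is the natural logarithm. Fix an interval $K=[A,B]$ of length $|K|>0$, with supremum norm $\|\cdot\|$, and a target $f\in C^3(K)$ that is not affine. Limits are taken along a sequence of tolerances $\eps\to0$, with widths depending on $\eps$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on fixed quantities such as $f$, $K$, and the depth, but not on $\eps$ or the widths. We write $\Exp[Y;S]$ for the expectation of $Y$ times the indicator of $S$.

We use the random network of \cite{kjk}, which is He initialization \cite{he} with nonzero biases.

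\begin{definition}
A \emph{randomly initialized DNN} $\Phi\colon\mathbb{R}\to\mathbb{R}$ with layer widths $(n_0,\dots,n_{L+1})=(1,n_1,\dots,n_L,1)$ is fully connected, applies $\relu$ in its $L$ hidden layers, and has an affine output. Its parameters are independent. Weights into layer $\ell$ have law $\Normal(0,2/n_{\ell-1})$, and biases have law $\Normal(0,\sigma_b^2)$ for a fixed $\sigma_b>0$.
\end{definition}

Put $n\coloneq n_1$. The $i$-th neuron of the first layer computes $\relu(w_ix+b_i)$. Its breakpoint $-b_i/w_i$ has the Cauchy density
\begin{equation*}
\lambda(x)\coloneq\frac{\sqrt2\,\sigma_b}{\pi q(x)},\qquad q(x)\coloneq2x^2+\sigma_b^2,
\end{equation*}
and lies in $K$ with probability $p\coloneq\int_K\lambda\in(0,1)$.

\section{Sparsity}\label{sec:sparsity}

Let $\Lin(\Phi)$ be the number of linear regions of $\Phi|_K$. We say that $g$ \emph{fits} on an interval if $|g-f|\le\eps$ there.

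\begin{definition}[minimal linear complexity \cite{kjk}]
$\Lin_{\min}(f,\eps)$ is the least number of linear regions of a continuous piecewise-linear function that fits on $K$.
\end{definition}

Classically $\Lin_{\min}(f,\eps)\sim N$ (see \cite{frenzen}), where
\begin{equation*}
F(x)\coloneq\frac{1}{4\sqrt\eps}\int_A^x\sqrt{|f''|},\qquad N\coloneq F(B)\asymp\eps^{-1/2}.
\end{equation*}
Corollary~\ref{cor:lmin} contains the part of this fact that we need.

Region-adaptive sparsity \cite{kjk} has two requirements: $\Phi$ approximates $f$, and $\Exp[\Lin(\Phi)]/\Lin_{\min}$ is small. We take the expectation over the networks that meet the first requirement.

\begin{definition}[conditional region inefficiency]
Let $\Fit\coloneq\{\|\Phi-f\|\le\eps\}$. When $\Pr(\Fit)>0$, define
\begin{equation*}
\eta\coloneq\Exp[\Lin(\Phi)\mid\Fit]\,/\,\Lin_{\min}(f,\eps).
\end{equation*}
\end{definition}

The conditional law describes a network obtained by redrawing all parameters until it fits, as in the guess-and-check procedure of \cite{chiang}. On $\Fit$ we have $\Lin(\Phi)\ge\Lin_{\min}(f,\eps)$, so $\eta\ge1$. The slack factor $\alpha$ of \cite{kjk}, with $\eps=\alpha\eps_0$, would only multiply $\eta$ by $\alpha^{-1/2}+o(1)$.

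\section{Linear Regions}\label{sec:regions}

With one hidden layer and no conditioning, $\Exp[\Lin(\Phi)]=1+pn$. Our main result describes what conditioning does to this count. Define the \emph{critical width}
\begin{equation*}
n_c\coloneq\left(\frac{6\sqrt2\,\pi\,(1-p)\min_K\sqrt{q}}{\eps\log(1/\eps)}\right)^{2/3}.
\end{equation*}

\begin{theorem}\label{thm:main}
Let $L=1$. Suppose that $\Pr(\Fit)>0$ and $n/n_c\to\rho\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $\rho<1$, then $\eta\to1$.
\item If $\rho\ge1$, then
\begin{equation*}
\Exp[\Lin(\Phi)\mid\Fit]=n^{1-\frac14\rho^{-3/2}+o(1)}.
\end{equation*}
In particular $\eta=n^{(1-\rho^{-3/2})/4+o(1)}$ for finite $\rho$.
\end{enumerate}
The same asymptotics hold for $\Lin(\Phi)$ itself in conditional probability.
\end{theorem}

For example, if $K=[-1,1]$ and $\sigma_b^2=2$, then $n_c=(6\pi/(\eps\log(1/\eps)))^{2/3}$ for every target. At width $0.99\,n_c$ almost every region is needed. At width $1.01\,n_c$ the needed regions are a polynomially small fraction of the total.

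The exponent $2/3$ can be anticipated. A wide shallow network is an integrated random walk \cite{chen}, and confining integrated Brownian motion to an $\eps$-tube has probability $\exp(-\Theta(\eps^{-2/3}))$ \cite{khoshnevisan}. Pushing the breakpoints out of $K$ instead has probability $\exp(-\Theta(n))$. The logarithm in $n_c$ and the varying exponent in (ii) are not visible in this Gaussian comparison.

A deep network has another way to fit, which can be much more likely.

\begin{theorem}\label{thm:deep}
Fix $L\ge2$, and let $n_\ell/n\to\nu_\ell\in(0,\infty)$ for $2\le\ell\le L$. Suppose that every level set of $f$ has measure zero, that $n\sqrt\eps/\log n\to\infty$, and that
\begin{equation*}
8^{\nu_2}(1-p)<1.
\end{equation*}
Then for some $c>0$ and all small $\eps$,
\begin{equation*}
\Pr\big(\Lin(\Phi)\ge cn\mid\Fit\big)\ge1-e^{-cn}.
\end{equation*}
Hence $\eta\to\infty$, at least as fast as a multiple of $n\sqrt\eps$.
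\end{theorem}

The displayed condition holds on any $K$ if $\nu_2$ is small. It holds for equal widths on $K=[-1,1]$ if $\sigma_b\le0.28$. In that setting, at width $n\sim\eps^{-3/5}$, one hidden layer gives $\eta\to1$, while two or more give $\eta\ge c\,\eps^{-1/10}$.

\section{Proof of Main Result}\label{sec:proof}

We describe a shallow network by its breakpoints in $K$ and its errors there. In these coordinates a linear piece of length $\Delta$ has weight $\theta\,d\Delta/\Delta$, where $\theta\asymp\eps n^{3/2}$. Near the critical width the available lengths run from about $n^{-1}$ to about $n^{-3/4}$, so short pieces have total weight $\frac14\theta\log n$. They proliferate once this exceeds one. Proposition~\ref{prop:upper} bounds exponential moments of $\Lin(\Phi)$ on $\Fit$ from above, and Proposition~\ref{prop:lower} bounds $\Pr(\Fit)$ from below. Comparing the two gives the theorem.

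We begin with a single piece. Let $g$ be affine on $I=[t,t+\Delta]\subseteq K$, and let $g-f$ equal $\eps v$ and $\eps v'$ at the left and right endpoints, with $v,v'\in[-1,1]$. Let $\omega\coloneq1$ if $f''(t)\ge0$ and $\omega\coloneq-1$ otherwise. Set
\begin{equation*}
u\coloneq\frac{1+\omega v}{2},\quad u'\coloneq\frac{1+\omega v'}{2},\quad
\tau\coloneq\frac{\Delta\sqrt{|f''(t)|}}{4\sqrt\eps},
\end{equation*}
and $\Delta_+\coloneq\eps^{7/15}$. The next lemma is derived in Appendix~\ref{app:taylor}.

\begin{lemma}\label{lem:piece}
The following hold uniformly for small $\eps$.
\begin{enumerate}[(a)]
\item If $\Delta^2\sup_I|f''|\le\eps$ and $\min(|v|,|v'|)\le\frac12$, then $g$ fits on $I$.
\item If $\Delta\le\Delta_+$, then $F(t+\Delta)-F(t)=\tau+O(\eps^{1/5})$. If also $g$ fits on $I$, then $\tau\le1-\frac{u+u'}4+O(\eps^{1/5})$.
\item Let $\Delta\le\Delta_+$ and $\eps^{1/10}\le\delta\le\frac14$. If $u,u'\le\delta$ and $\tau=1-\frac{u+u'}4-z$ with $2\delta^2\le z\le\delta$, then $g$ fits on $I$.
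\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:lmin}
$(1-o(1))N\le\Lin_{\min}(f,\eps)\le CN$.
\end{corollary}
\begin{proof}
Interpolation on a uniform grid gives the upper bound. For the lower bound, cut an optimal approximant at the multiples of $\Delta_+$. This adds $o(N)$ pieces, and by Lemma~\ref{lem:piece}(b), $F$ increases by at most $1+o(1)$ on each piece.
\end{proof}

Until the proof of Theorem~\ref{thm:main}, assume $L=1$ and $\rho<\infty$, and put $r\coloneq\rho^{3/2}$. Since $\Pr(\Fit)>0$ forces $n+1\ge\Lin_{\min}$, we have
\begin{equation*}
cn^{-2}\le\eps\le Cn^{-3/2}/\log n,\qquad cn^{3/4}\le N\le Cn.
\end{equation*}
Define $d\coloneq\eps\sqrt n$ and
\begin{gather*}
\theta(x)\coloneq\frac{\eps n^{3/2}}{\sqrt2\,\pi(1-p)\sqrt{q(x)}},\qquad\theta_*\coloneq\max_K\theta,\\
\Lambda\coloneq\log\frac1{\theta_*},\quad J(x)\coloneq\log\frac{\Lambda^2}{2\theta(x)},\quad H\coloneq\int_KJ\,dF.
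\end{gather*}
The definition of $n_c$ gives
\begin{equation}\label{eq:r}
\theta_*\log n\to4r.
\end{equation}
Thus $\Lambda\to\infty$. Also $\theta\ge cn^{-1/2}$, so $\Lambda=O(\log n)$. The function $J$ equals $\Lambda+2\log\Lambda+O(1)$ and is Lipschitz uniformly in $n$. When $r>0$ we have $\eps=n^{-3/2+o(1)}$, $d=n^{-1+o(1)}$, and $N=n^{3/4+o(1)}$.

\begin{lemma}\label{lem:law}
Let $t_1<\dots<t_m$ be the breakpoints of the neurons that lie in $K$, and put $\beta(t)\coloneq2\sigma_b/\sqrt{nq(t)}$. The density of $(m,t_1,\dots,t_m)$ is
\begin{equation}\label{eq:density}
(1-p)^n\prod_{j=1}^m\Big(1-\frac{j-1}n\Big)\frac{\theta(t_j)\beta(t_j)}{\eps}.
\end{equation}
On $K$ we have $\Phi(x)=g_0(x)+\sum_j\kappa_j\relu(x-t_j)$, where
\begin{equation}\label{eq:affine}
g_0(x)=g_{\mathrm{out}}(x)-\tfrac12\sum_j(1-\xi_j)\kappa_j(x-t_j).
\end{equation}
Here $g_{\mathrm{out}}$ is the affine contribution of the output bias and the other $n-m$ neurons. Given the breakpoints, $g_{\mathrm{out}}$, the $\xi_j$, and the $\kappa_j$ are independent, each $\xi_j$ is a fair sign, and $\kappa_j$ has density $e^{-|\kappa|/\beta(t_j)}/(2\beta(t_j))$. In particular $\Lin(\Phi)=m+1$ almost surely.
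\end{lemma}
\begin{proof}
A neuron with input weight $w$, breakpoint $t$, and output weight $a$ contributes $\kappa\,\relu(\xi(x-t))$, where $\kappa=a|w|$ and $\xi=\operatorname{sgn}w$. The identity $\relu(-y)=\relu(y)-y$ gives \eqref{eq:affine}. The density of $(t,w)$ is proportional to $|w|\exp(-w^2q(t)/(4\sigma_b^2))$. Given $t$, therefore, $\xi$ is a fair sign independent of $w^2$, and $w^2$ is exponential with mean $4\sigma_b^2/q(t)$. Hence
\begin{equation*}
\Exp[e^{iy\kappa}\mid t]=\Exp[e^{-y^2w^2/n}\mid t]=(1+\beta(t)^2y^2)^{-1},
\end{equation*}
which identifies the law of $\kappa$. The density of the ordered breakpoints is $\frac{n!}{(n-m)!}(1-p)^{n-m}\prod_j\lambda(t_j)$. This equals \eqref{eq:density} because $n\lambda/(1-p)=\theta\beta/\eps$.
\end{proof}

For a spline $g$ with these breakpoints, write $t_0\coloneq A$, $t_{m+1}\coloneq B$, $I_j\coloneq[t_j,t_{j+1}]$, $\Delta_j\coloneq|I_j|$, and $v_j\coloneq(g-f)(t_j)/\eps$. We call $(t_j,v_j)$ a \emph{node}.

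We first prove the upper bounds. In the next lemma $I=[t,t+\Delta]$, integrals are restricted to $I\subseteq K$, and ``fit'' refers to the piece joining the nodes $(t,v)$ and $(t+\Delta,v')$.

\begin{lemma}\label{lem:transfer}
Fix $s\ge0$ and let $\psi\colon[-1,1]\to[1/n,3]$. Let $U(I)$ be the integral over $I$ of a continuous function, and assume $e^{U(I)}\le n^C$ whenever some affine function fits on $I$. Suppose that for every node $(t,v)$,
\begin{multline}\label{eq:drift}
e^s\theta(t)\bigg[\frac6d\int_0^de^{U(I)}d\Delta\\
+\int_d^{\infty}\!\!\int_{-1}^1e^{U(I)}\psi(v')\indicator{\mathrm{fit}}\frac{dv'}2\frac{d\Delta}\Delta\bigg]\le\psi(v).
\end{multline}
Then $\Fit^-\coloneq\{\|\Phi-f\|\le\eps n/(n+1)\}$ satisfies
\begin{equation*}
\Exp[e^{s\Lin(\Phi)};\Fit^-]\le n^C(1-p)^ne^{-U(K)}+e^{-n^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Since $\beta\le2/\sqrt n$, the event $\max_j|\kappa_j|>n^3$ has probability at most $e^{-n^3}$ and contributes at most $e^{-n^2}$. Off this event, $\Fit^-$ implies $\|g_0\|\le Cn^4$. Then $g_0$ is within $\eps/(n+1)$ of one of $n^C$ deterministic affine functions $\bar g_0$, and $g\coloneq\bar g_0+\sum_j\kappa_j\relu(\cdot-t_j)$ fits on $K$.

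Fix $\bar g_0$ and $m$. By \eqref{eq:density} and the additivity of $U$, it suffices to bound by $n^C$ the quantity
\begin{equation*}
\int\Exp\bigg[\indicator{g\text{ fits}}\,e^{U(I_0)}\prod_{j=1}^m\frac{e^s\theta(t_j)\beta(t_j)}\eps e^{U(I_j)}\bigg]dt,
\end{equation*}
where the expectation is over the $\kappa_j$. The factors belonging to $I_0$ and $I_m$ are at most $n^C$, which settles $m\le1$. For $m\ge2$, remove these two factors and insert $\psi(v_m)$, at a further cost of at most $n$.

Fix $t_1,\dots,t_{j+1}$ and $\kappa_1,\dots,\kappa_{j-1}$. Then $v_j$ is determined, and $v_{j+1}$ is a constant plus $\kappa_j\Delta_j/\eps$. So $v_{j+1}$ has density at most $\eps/(2\beta(t_j)\Delta_j)$. We use this bound when $\Delta_j>d$. When $\Delta_j\le d$, we use $\beta/\eps\le2/d$ and $\psi\le3$. By \eqref{eq:drift}, integrating the $j$-th factor times $\psi(v_{j+1})\indicator{g\text{ fits on }I_j}$ over $(\kappa_j,\Delta_j)$ gives at most $\psi(v_j)$. Do this for $j=m-1,\dots,1$. The remaining integral over $t_1$ is at most $3|K|$.
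\end{proof}

\begin{proposition}\label{prop:upper}
\begin{enumerate}[(a)]
\item If $s\ge0$ is fixed and $e^sr<1$, then
\begin{equation*}
\Exp[e^{s\Lin(\Phi)};\Fit]\le(1-p)^ne^{-H+sN+o(N)}.
\end{equation*}
\item If $r\ge1$ and $1-\frac1{4r}<\zeta<1$, then for some $s>0$,
\begin{equation*}
\Exp[e^{s\Lin(\Phi)};\Fit]\le(1-p)^ne^{Cn^\zeta}.
\end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
Replacing $\eps$ by $\eps(1+1/n)$ leaves $r$ unchanged and changes $H$ and $N$ by $O(\log n)$. So it suffices to treat $\Fit^-$. The term $e^{-n^2}$ is negligible because $H=O(n\log n)$. We will use that, for $0<\mu d\le1$,
\begin{equation}\label{eq:expint}
\int_d^\infty e^{-\mu\Delta}\frac{d\Delta}\Delta\le\log\frac1{\mu d}+1.
\end{equation}

For (b), take $\psi=1$ and $U(I)=-n^\zeta|I|$. By \eqref{eq:r} and \eqref{eq:expint}, the left side of \eqref{eq:drift} is at most $4e^sr(1-\zeta)+o(1)$. This is below $1$ for small $s>0$.

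For (a), fix $\gamma>0$ and take $\mu\coloneq N/\Lambda$,
\begin{align*}
U(I)&\coloneq\int_I(J-s-\gamma)\,dF-\mu|I|,\\
\psi(v)&\coloneq e^{-\Lambda(1+v)/8}+e^{-\Lambda(1-v)/8}+\Lambda^{-1/2}.
\end{align*}
For either sign $\omega$ we have
\begin{equation*}
\psi(v)=e^{-\Lambda u/4}+e^{-\Lambda(1-u)/4}+\Lambda^{-1/2}.
\end{equation*}
Also $dv'/2$ is Lebesgue measure $du'$ on $[0,1]$, and $\int\psi\,du'=(1+o(1))\Lambda^{-1/2}$.

Suppose an affine function fits on $I$. If $\Delta\le\Delta_+$, Lemma~\ref{lem:piece}(b) gives
\begin{equation}\label{eq:U}
U(I)\le\tilde J\tau-\mu\Delta+o(1),\qquad\tilde J\coloneq J(t)-s-\gamma,
\end{equation}
where $\tau\le2$ and $\Lambda+2\le\tilde J\le2\Lambda$. If $\Delta>\Delta_+$, subdividing $I$ shows that $F$ increases by at most $4\Delta/\Delta_+$ on $I$. Since $\mu\Delta_+/\Lambda\to\infty$, we then have $U(I)\le-\mu\Delta/2$. In both cases $e^{U(I)}\le n^C$. We split the left side of \eqref{eq:drift} into three parts.

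\emph{Extreme lengths.} For $\Delta\le d$ we have $U(I)\le C\Lambda d/\sqrt\eps=o(1)$, so these lengths contribute $O(\theta_*)$. Lengths $\Delta>\Delta_+$ also contribute $O(\theta_*)$, because $\mu\Delta_+\to\infty$. Both terms are $o(\Lambda^{-1/2})$, since $\theta_*=e^{-\Lambda}$.

\emph{Short pieces: $d<\Delta\le\Delta_+$ and $\tau\le1/\Lambda$.} Here $e^{\tilde J\tau}\le1+7\Lambda\tau$. As $\tau$ is proportional to $\Delta$, the integral of $\Lambda\tau\,d\Delta/\Delta$ over this range is at most $1$. By \eqref{eq:expint} and \eqref{eq:U}, the contribution is at most
\begin{equation*}
(1+o(1))\,e^s\theta_*\Big(\log\frac1{\mu d}+8\Big)\Lambda^{-1/2}=(e^sr+o(1))\Lambda^{-1/2}.
\end{equation*}
The equality follows from \eqref{eq:r}: the quantity $1/(\mu d)\asymp\Lambda/\sqrt{\eps n}$ is $n^{1/4+o(1)}$ when $r>0$, and is always at most $n^C$.

\emph{Long pieces: $d<\Delta\le\Delta_+$ and $\tau>1/\Lambda$.} A fitting piece has $\tau\le T\coloneq1-\frac{u+u'}4+C\eps^{1/5}$, where $T\in[\frac12,2]$. Splitting the integral at $T-\Lambda^{-1/2}$ gives
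\begin{align*}
\int_{1/\Lambda}^Te^{\tilde J\tau}\frac{d\tau}\tau&\le(1+o(1))\frac{e^{\tilde JT}}{\Lambda T}\\
&\le(1+o(1))\frac{e^{\tilde J}}\Lambda e^{-\Lambda(u+u')/4}.
\end{align*}
The second line uses $1/T\le e^{(u+u')/2}$ and $\tilde J-2\ge\Lambda$. Since $e^s\theta(t)e^{\tilde J}=e^{-\gamma}\Lambda^2/2$, the contribution is at most
\begin{multline*}
(e^{-\gamma}+o(1))\,e^{-\Lambda u/4}\,\frac\Lambda2\int_0^1e^{-\Lambda u'/4}\psi(v')\,du'\\
=(e^{-\gamma}+o(1))\,e^{-\Lambda u/4}.
\end{multline*}

For large $n$ the three parts sum to at most $\Lambda^{-1/2}+e^{-\Lambda u/4}\le\psi(v)$, which proves \eqref{eq:drift}. Finally $U(K)=H-(s+\gamma)N-o(N)$, and $\gamma>0$ was arbitrary.
\end{proof}

For the lower bounds we construct many fitting splines. Call a spline \emph{admissible} if it fits on $K$ and all of its pieces have length at least $d\Lambda$. The \emph{mass} of a family $\mathcal S$ of splines is
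\begin{equation*}
\mathcal W(\mathcal S)\coloneq\sum_m\int_{\mathcal S}\prod_{j=0}^m\frac{\theta(t_j)}{\Delta_j}\prod_{j=0}^{m-1}d\Delta_j\prod_{j=0}^{m+1}\frac{dv_j}2.
\end{equation*}

\begin{lemma}\label{lem:mass}
Fix $\gamma>0$. If every spline in $\mathcal S$ is admissible and has at most $m_*\le(1-\gamma)n$ breakpoints, then
\begin{equation*}
\Pr(\Fit)\ge c\,\eps^2(1-p)^ne^{-m_*^2/n-o(m_*)}\,\mathcal W(\mathcal S).
\end{equation*}
\end{lemma}
\begin{proof}
Let $g\in\mathcal S$. Comparing $g$ with $f$ over a length $d\Lambda$ on either side of a node shows that each adjacent slope differs from $f'(t_j)$ by at most $2\eps/(d\Lambda)+Cd\Lambda=o(n^{-1/2})$. Hence $\kappa_j=o(\beta(t_j))$ uniformly. Given the breakpoints, the density of $(\kappa_j)$ at $g$ is therefore at least $e^{-o(m)}\prod_j(2\beta(t_j))^{-1}$.

Next we show that, given the $t_j$ and $\kappa_j$, the density of $(g_0(A),g_0')$ at the values required by $g$ is at least $c$. The first and last pieces of $g$ have bounded coefficients. So does their difference, which is $\sum_j\kappa_j(x-t_j)$. The coefficients of $\sum_j\xi_j\kappa_j(x-t_j)$ are centered with variance $O(\sum_j\kappa_j^2)=O(1)$. By \eqref{eq:affine}, the required coefficients of $g_{\mathrm{out}}$ are thus bounded with probability at least $\frac12$ over the signs.

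Given the input parameters of the other $n-m\ge\gamma n$ neurons, $(g_{\mathrm{out}}(A),g_{\mathrm{out}}')$ is a centered Gaussian vector with covariance
\begin{equation*}
\begin{pmatrix}\sigma_b^2&0\\0&0\end{pmatrix}+\frac2n\sum_{i}\begin{pmatrix}w_iA+b_i\\w_i\end{pmatrix}\begin{pmatrix}w_iA+b_i\\w_i\end{pmatrix}^{\!\top}.
\end{equation*}
The sum runs over those neurons that are active throughout $K$. By the law of large numbers, the eigenvalues lie in $[c,C]$ with probability at least $\frac12$. This proves the density bound.

The map $(g_0(A),g_0',\kappa_1,\dots,\kappa_m)\mapsto(g(t_0),\dots,g(t_{m+1}))$ is triangular with diagonal $(1,\Delta_0,\dots,\Delta_m)$. Changing variables to the $v_j$ gives the measure $(2\eps)^{m+2}\prod_j\Delta_j^{-1}\prod_j(dv_j/2)$. Multiply by \eqref{eq:density}. The factors $\beta(t_j)$ cancel, as do all but two factors of $2\eps$. It remains to use $\theta(t_0)\le1$ and
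\begin{equation*}
\sum_{i<m}\log\Big(1-\frac in\Big)\ge n\int_0^{m/n}\log(1-y)\,dy\ge-\frac{m^2}n.\qedhere
\end{equation*}
\end{proof}

We build splines from left to right. A \emph{step} from a node $(t,v)$ to $(t+\Delta,v')$ carries the measure $\theta(t)\frac{d\Delta}\Delta\frac{dv'}2$. Put $D_0\coloneq\sqrt{\eps/\|f''\|}$, and note that $d\Lambda=o(D_0)$. A \emph{safe step} has $\Delta\in[D_0/4,D_0/2]$ and $|v'|\le\frac12$. By Lemma~\ref{lem:piece}(a) it fits, and the safe steps from any node have mass at least $1/n$.

A spline that has reached $t\le B-D_0$ can be \emph{completed} as follows. Take safe steps until the distance to $B$ is at most $D_0$, and then add a last piece with $|v_{m+1}|\le\frac12$. This uses at most $k\coloneq4(B-t)/D_0+1$ pieces and has mass at least $n^{-k}$.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[(a)]
\item If $N/n\to y<1$, then
\begin{equation*}
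\Pr(\Fit)\ge(1-p)^ne^{-H-yN-o(N)}.
\end{equation*}
\item If $r>1$ and $\frac34<\zeta<1-\frac1{4r}$, then
\begin{equation*}
\Pr(\Fit)\ge(1-p)^ne^{cn^\zeta}.
\end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Put $\delta\coloneq\Lambda^{-3/4}$ and $D\coloneq\sqrt{\eps/2}\,\log^2n$. Call a node \emph{primed} if $u\le\delta$, where $u$ is computed from the sign of $f''$ at that node. Start from a primed node at $A$; this choice has mass $\delta$. From a primed node $(t,v)$ with $B-t\ge7D$, make one of two moves.

If $|f''(t)|\ge\log^{-4}n$, make a \emph{tight move}. This is one step with $u'\in[0,\delta]$ and $\tau=1-\frac{u+u'}4-z$, where $z\in[2\delta^2,\delta]$. Its length lies in $[D_0,6D]$, and it fits by Lemma~\ref{lem:piece}(c). The sign of $f''$ is constant along it, so the new node is primed.

Otherwise make a \emph{loose move}. This consists of two steps with lengths in $[D/2,D]$, the first ending with $|v'|\le\frac12$ and the second at a primed node. Both fit by Lemma~\ref{lem:piece}(a), since $|f''|\le2\log^{-4}n$ along them.

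Once $B-t<7D$, complete the spline, which takes $O(\log^2n)$ pieces. Each tight move increases $F$ by $1-o(1)$, and there are at most $|K|/D=O(N/\log^2n)$ loose moves. So every spline obtained is admissible and has at most $m_*=(1+o(1))N$ breakpoints.

To estimate the mass, reweight a move across an interval $I$ by
\begin{equation}\label{eq:reweight}
\exp\Big(\int_IJ\,dF-\frac\Lambda4(u_{\mathrm{end}}-u_{\mathrm{start}})\Big).
\end{equation}
The loose moves from a node have reweighted mass at least $n^{-C}$. For tight moves, use Lemma~\ref{lem:piece}(b), the bound $d\Delta/\Delta=dz/\tau\ge dz$, and $(J(t)-\Lambda)\delta=o(1)$. Their reweighted mass is at least
\begin{equation*}
(1-o(1))\,\theta(t)e^{J(t)}\int_0^\delta e^{-\Lambda u'/2}du'\int_{2\delta^2}^\delta e^{-\Lambda z}dz.
\end{equation*}
This is $1-o(1)$, because $\theta e^J=\Lambda^2/2$, $\Lambda\delta\to\infty$, and $\Lambda\delta^2\to0$.

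Normalize the reweighted measure of each move to obtain a Markov chain. The total reweighted mass of all sequences of moves is the expected product of the normalizing constants along this chain. It is therefore at least
\begin{equation*}
(1-o(1))^{2N}\,n^{-O(N/\log^2n)}=e^{-o(N)}.
\end{equation*}
Along any sequence the factors \eqref{eq:reweight} multiply to at most $e^{H+\Lambda}$. The start and the completion also have mass at least $e^{-o(N)}$. Hence $\mathcal W(\mathcal S)\ge e^{-H-o(N)}$, and Lemma~\ref{lem:mass} gives (a).

(b) Choose $\gamma\in(0,1)$ with $4r(1-\zeta)(1-\gamma)^2>1$. Choose a fixed closed interval $K'$ of positive length in the interior of $K$ on which $\theta\ge(1-\gamma)\theta_*$. Start at $A$ with $|v_0|\le\frac12$ and take safe steps until entering $K'$. Then take $\lfloor|K'|n^\zeta/2\rfloor$ steps with $\Delta\in[d\Lambda,n^{-\zeta}]$ and $|v'|\le1-\gamma$, and finally complete the spline.

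The middle steps stay in $K'$. They fit because $|v|,|v'|\le\max(\frac12,1-\gamma)$ and the chord of $f$ is within $Cn^{-2\zeta}=o(\eps)$ of $f$. Each has mass at least
\begin{equation*}
(1-\gamma)^2\theta_*\log\frac{n^{-\zeta}}{d\Lambda}\to4r(1-\zeta)(1-\gamma)^2>1.
\end{equation*}
The other pieces together have mass at least $n^{-CN}=e^{-o(n^\zeta)}$. Lemma~\ref{lem:mass} with $m_*=O(n^\zeta)$ gives (b).
\end{proof}

Taking $s=0$ in Proposition~\ref{prop:upper}(a) also identifies the probability of fitting.

\begin{corollary}
If $\rho<1$ and $N/n\to0$, then
\begin{equation*}
\log\Pr(\Fit)=n\log(1-p)-\int_K\log\frac{\Lambda^2}{2\theta}\,dF+o(N).
\end{equation*}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Since $n+1\ge\Lin_{\min}\ge(1-o(1))N$, we may pass to a subsequence on which $N/n\to y\in[0,1]$. If $y=1$, then $\Lin(\Phi)\le n+1=(1+o(1))N$. If $y<1$, Jensen's inequality and part (a) of Propositions~\ref{prop:upper} and~\ref{prop:lower} give
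\begin{equation*}
\Exp[\Lin(\Phi)\mid\Fit]\le\frac1s\log\Exp[e^{s\Lin(\Phi)}\mid\Fit]\le\Big(1+\frac ys+o(1)\Big)N
\end{equation*}
for every $s>0$ with $e^sr<1$. If $y=0$, any such $s$ will do. If $y>0$, then $r=0$ and $s$ may be arbitrarily large. In all cases $\eta\le1+o(1)$ by Corollary~\ref{cor:lmin}. Since $\Lin(\Phi)\ge\Lin_{\min}$ on $\Fit$, the ratio $\Lin(\Phi)/\Lin_{\min}$ tends to $1$ in conditional mean and in conditional probability.

(ii) Suppose first that $1\le r<\infty$. Then $H=n^{3/4+o(1)}$, so Proposition~\ref{prop:lower}(a) gives $\Pr(\Fit)\ge(1-p)^n\exp(-n^{3/4+o(1)})$. Proposition~\ref{prop:upper}(b) and Jensen's inequality now give $\Exp[\Lin(\Phi)\mid\Fit]=O(n^\zeta)$ for every $\zeta\in(1-\frac1{4r},1)$. Markov's inequality gives the upper bound in probability.

For $r=1$, the matching lower bound is $\Lin(\Phi)\ge\Lin_{\min}=n^{3/4+o(1)}$. For $r>1$, note that $m$ is binomial, so
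\begin{equation*}
\Pr(\Lin(\Phi)\le k)\le(1-p)^ne^{2k\log n}
\end{equation*}
for large $n$. Dividing by the bound of Proposition~\ref{prop:lower}(b) shows that $\Lin(\Phi)\ge cn^\zeta/\log n$ with conditional probability tending to one, for every $\zeta\in(\frac34,1-\frac1{4r})$.

Finally let $\rho=\infty$. The upper bound is $\Lin(\Phi)\le n+1$. We can decrease the tolerance so that $\rho$ takes any prescribed finite value, and this only decreases $\Pr(\Fit)$. So the bound of Proposition~\ref{prop:lower}(b) holds for every $\zeta\in(\frac34,1)$, and the same division applies.
\end{proof}

\section{Proof for Deep Networks}\label{sec:deep}

A deep network can fit by letting one second-layer neuron compute an amplified copy of $f$ while the rest of that layer is inactive. Later layers scale the copy back down, which also scales down the noise from the first layer. We show that this costs only $8^{-n_2}e^{-o(n)}$, whereas removing most first-layer breakpoints costs about $(1-p)^n$. Planting a narrow network to bound a fitting probability is an idea from \cite{buzaglo}. The sign-flip argument below is in the spirit of \cite{wendel}.

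\begin{lemma}\label{lem:dead}
Let $Z(x)=b+\sum_{i=1}^kW_i\relu(w_ix+b_i)$, with independent, nondegenerate, centered Gaussian parameters. Then $\Pr(Z<0\text{ on }\mathbb{R})\ge\frac18-2^{-k}$.
\end{lemma}
\begin{proof}
Almost surely every zero of $Z$ is a sign change and is not a breakpoint. For a nonempty $S\subseteq\{1,\dots,k\}$, let $x_S$ be the zero of the affine function $b+\sum_{i\in S}W_i(w_ix+b_i)$. The zeros of $Z$ are the points $x_S$ at which the set of active neurons is $S$. Negating $(W_i,w_i,b_i)$ preserves the law and $x_S$, and switches the state of neuron $i$ at $x_S$. Each $S$ therefore gives a zero with probability $2^{-k}$, and the number $Y$ of zeros has $\Exp[Y]\le1$.

Unless all $w_i$ have the same sign, the signs of $Z$ near $\pm\infty$ are independent and fair. So $\Pr(Y\text{ odd})\le\frac12+2^{-k}$. From
\begin{equation*}
1\ge\Exp[Y]\ge2-\Pr(Y\text{ odd})-2\Pr(Y=0)
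\end{equation*}
we get $\Pr(Y=0)\ge\frac14-2^{-k}$. By symmetry, half of this probability belongs to $Z<0$.
\end{proof}

The following estimate is proved in Appendix~\ref{app:smallball}.

\begin{lemma}\label{lem:smallball}
Fix numbers $w_i,b_i$ with $\sum_i(w_i^2+b_i^2)\le Cn$, and let $X(x)=\sum_iW_i\relu(w_ix+b_i)$ with independent $W_i\sim\Normal(0,2/n)$. Then $\Pr(\|X\|\le\delta)\ge\exp(-C'\delta^{-2/3})$ for $0<\delta\le\frac12$, where $C'$ depends only on $C$ and $K$.
\end{lemma}

\begin{proposition}\label{prop:plant}
Under the hypotheses of Theorem~\ref{thm:deep}, $\Pr(\Fit)\ge8^{-n_2}e^{-o(n)}$.
\end{proposition}
\begin{proof}
By monotonicity we may assume $\eps\le1/n$. Fix $\gamma>0$ and put $M\coloneq\lfloor\gamma n/\log n\rfloor$, $G\coloneq\sqrt n/\log n$, and $C_0\coloneq\|f\|+2$. Interpolate $f+C_0$ on a uniform grid of $M$ intervals, and divide the initial slope equally among $M$ terms with breakpoint $A$. Since $M^{-2}=o(\eps)$, this gives
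\begin{equation*}
f(x)+C_0=e_0+\sum_{i=1}^{M'}e_i\relu(x-x_i)+o(\eps)
\end{equation*}
uniformly on $K$, with $M'\le2M$, $x_i\in K$, $|e_0|\le C$, and $|e_i|\le C/M$ for $i\ge1$.

\emph{The amplified copy.} Let $Y(x)$ be the pre-activation of the first neuron in layer $2$. Require its bias to be within $n^{-4}$ of $Ge_0$. For $i\le M'$, require its $i$-th weight to be within $n^{-4}$ of $Ge_i$, and $(w_i,b_i)$ to be within $n^{-4}$ of $(1,-x_i)$. These requirements have probability at least
\begin{equation*}
\exp\big(-C(M\log n+nG^2/M+G^2)\big)=e^{-C\gamma n-o(n)},
\end{equation*}
with $C$ independent of $\gamma$. Condition on the parameters just constrained.

Let $\mathcal O$ be the event $\sum_{i>M'}(w_i^2+b_i^2)\le Cn$, whose probability tends to one for large enough $C$. For any first layer in $\mathcal O$, Lemma~\ref{lem:smallball} shows that the neurons $i>M'$ contribute at most $G\eps/4$ to $Y$ on $K$ with probability at least $\exp(-C(G\eps)^{-2/3})=e^{-o(n)}$. In that case
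\begin{equation}\label{eq:copy}
\|Y/G-f-C_0\|\le\eps/2,
\end{equation}
and so $0<Y\le C_1G$ on $K$, where $C_1\coloneq2C_0$.

\emph{The rest of layer $2$.} Given the first layer, each other neuron in layer $2$ is independently negative throughout $K$ with some probability $P$. Its input $R(x)$ from the neurons $i\le M'$ satisfies
\begin{equation*}
\Exp\|R\|\le\Exp|R(A)|+\int_K\Exp|R'|=O(\sqrt{M/n})=o(1).
\end{equation*}
Its bias has a bounded density, so $R$ changes its probability of being negative on $K$ by $o(1)$. Lemma~\ref{lem:dead} then gives $\Exp[P;\mathcal O]\ge\frac18-o(1)$. By Jensen's inequality, $\Exp[P^{n_2-1};\mathcal O]\ge8^{-n_2}e^{-o(n)}$. Thus, with probability at least $8^{-n_2}e^{-C\gamma n-o(n)}$, \eqref{eq:copy} holds and layer $2$ outputs $(Y(x),0,\dots,0)$ on $K$.

\emph{Later layers.} Their parameters are independent of those considered so far. Feed them $(y,0,\dots,0)$ with $y\in[0,C_1G]$. We claim that, with probability at least $e^{-o(n)}$, layer $\ell$ outputs $\vec u+y\vec v$ throughout this range, with Euclidean norms $|\vec u|\le C\sqrt n$ and $c\le|\vec v|\le C$. This is true for $\ell=2$.

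Assume it for layer $\ell$. A neuron in layer $\ell+1$ has pre-activation $(b+\vec W\cdot\vec u)+y\,\vec W\cdot\vec v$. Since $b$ has a bounded density, this vanishes somewhere in the range with probability at most $CG\,\Exp|\vec W\cdot\vec v|=o(1)$. So with probability $e^{-o(n)}$ it vanishes for no neuron. Given that event, the neurons remain independent. Each is positive with probability $\frac12$, and the density of its parameters has grown by a factor of at most $1+o(1)$. The new coordinates therefore satisfy $\Exp[u_j^2]\le C$, $\Exp[v_j^2]\le C/n$, and $\Pr(|v_j|\ge c/\sqrt n)\ge\frac14$. Markov's inequality and the law of large numbers give the claimed bounds with conditional probability at least $\frac12$.

At the output, $(b+\vec W\cdot\vec u,\sqrt n\,\vec W\cdot\vec v)$ is a centered Gaussian vector. Its covariance has bounded entries and determinant at least $c\sigma_b^2$. So it lies within $n^{-3}$ of $(-C_0,\log n)$ with probability at least $e^{-C\log^2n}$. The output is then $y/G-C_0+o(\eps)$ throughout the range, and \eqref{eq:copy} implies $\Fit$. Since $\gamma>0$ was arbitrary, the proposition follows.
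\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
We use the genericity argument of \cite{ozkan}. Almost surely the first-layer breakpoints $t_i=-b_i/w_i$ are distinct, and no later pre-activation vanishes at any of them. The slope jump of $\Phi$ at $t_i$ is $|w_i|$ times a sum of weight products, taken over the paths to the output through active neurons. For each activation pattern with an active neuron in every later layer, this sum is a nonzero polynomial in the weights. There are finitely many patterns, so almost surely none of these polynomials vanishes.

Hence $t_i$ is a breakpoint of $\Phi$ unless some layer $\ell\ge2$ is entirely inactive at $t_i$. In that case $\Phi(t_i)$ is the output produced by setting layer $\ell$ to zero, a value that does not depend on $i$. On $\Fit$, there are therefore $y_2,\dots,y_L\in\eps\mathbb{Z}\cap[-C,C]$ such that every $t_i$ in
\begin{equation*}
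K_{\vec y}\coloneq\{x\in(A,B):\min_\ell|f(x)-y_\ell|>2\eps\}
\end{equation*}
is a breakpoint of $\Phi$. There are at most $n^C$ such tuples $\vec y$.

Because the level sets of $f$ are null, the image of $\lambda\,dx$ on $K$ under $f$ has a uniformly continuous distribution function. So $\int_{K_{\vec y}}\lambda=p-o(1)$ uniformly in $\vec y$. A union bound gives, for fixed $\gamma\in(0,\frac12)$,
\begin{equation*}
\Pr(\Lin(\Phi)\le\gamma n,\ \Fit)\le n^C\binom n{\lfloor\gamma n\rfloor}(1-p+o(1))^{(1-\gamma)n}.
\end{equation*}
Since $1-p<8^{-\nu_2}$, the right side is at most $8^{-n_2}e^{-2\gamma n}$ for sufficiently small $\gamma$ and large $n$. Divide by the bound of Proposition~\ref{prop:plant}. The statement about $\eta$ follows from Corollary~\ref{cor:lmin}.
\end{proof}

\section{Conclusion}

For shallow 1D ReLU networks, conditioning on an accurate fit produces asymptotically optimal region-adaptive sparsity at every feasible width up to an explicit critical width. Beyond that width the excess of regions grows as a power whose exponent we determined. For deeper networks, an amplified copy of the target can make the fit so much more likely that a positive fraction of the first-layer breakpoints survives.

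We have not determined the behavior of deep networks when $8^{\nu_2}(1-p)\ge1$, nor the finer behavior of $\eta$ at $\rho=1$. The convergence in Theorem~\ref{thm:main} may be slow, since $\Lambda$ is only of order $\log\log n$ near the critical width. The corresponding questions for higher-dimensional inputs are also open.

\begin{thebibliography}{99}
\bibitem{montufar} G. Mont\'ufar, R. Pascanu, K. Cho, and Y. Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{NeurIPS}, 2014.
\bibitem{hanin} B. Hanin and D. Rolnick, ``Complexity of linear regions in deep networks,'' in \emph{ICML}, 2019.
\bibitem{kjk} J. Kogan, H. Jananthan, and J. Kepner, ``Complexity of one-dimensional ReLU DNNs,'' arXiv:2512.08091, 2025.
\bibitem{ozkan} R. \"Ozkan and C. Hirsch, ``Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas,'' arXiv:2609.32695, 2026.
\bibitem{safran} I. Safran, G. Vardi, and J. D. Lee, ``On the effective number of linear regions in shallow univariate ReLU networks: Convergence guarantees and implicit bias,'' in \emph{NeurIPS}, 2022.
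\bibitem{shevchenko} A. Shevchenko, V. Kungurtsev, and M. Mondelli, ``Mean-field analysis of piecewise linear solutions for wide ReLU networks,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{valle} G. Valle-P\'erez, C. Q. Camargo, and A. A. Louis, ``Deep learning generalizes because the parameter-function map is biased towards simple functions,'' in \emph{ICLR}, 2019.
\bibitem{chiang} P. Chiang \emph{et al.}, ``Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent,'' in \emph{ICLR}, 2023.
\bibitem{buzaglo} G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, and D. Soudry, ``How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers,'' in \emph{ICML}, 2024.
\bibitem{he} K. He, X. Zhang, S. Ren, and J. Sun, ``Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification,'' in \emph{ICCV}, 2015.
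\bibitem{frenzen} C. L. Frenzen, T. Sasao, and J. T. Butler, ``On the number of segments needed in a piecewise linear approximation,'' \emph{J. Comput. Appl. Math.}, vol. 234, 2010.
\bibitem{chen} K. K. Chen, A. C. Gamst, and A. K. Walker, ``Knots in random neural networks,'' arXiv:1811.11152, 2018.
\bibitem{khoshnevisan} D. Khoshnevisan and Z. Shi, ``Chung's law for integrated Brownian motion,'' \emph{Trans. Amer. Math. Soc.}, vol. 350, 1998.
\bibitem{wendel} J. G. Wendel, ``A problem in geometric probability,'' \emph{Math. Scand.}, vol. 11, 1962.
\bibitem{lishao} W. V. Li and Q.-M. Shao, ``Gaussian processes: Inequalities, small ball probabilities and applications,'' in \emph{Handbook of Statistics}, vol. 19, 2001.
\bibitem{sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol. 62, 1967.
\end{thebibliography}

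\appendices

\section{Derivations for a Single Piece}\label{app:taylor}

We prove Lemma~\ref{lem:piece}. For $y\in[0,1]$, the error formula for linear interpolation gives a point $x_y\in I$ with
\begin{multline}\label{eq:taylor}
\frac{(g-f)(t+y\Delta)}\eps=(1-y)v+yv'\\
+\frac{f''(x_y)\Delta^2}{2\eps}\,y(1-y).
\end{multline}

\subsection{Pieces with small curvature}

In (a), assume by symmetry that $|v'|\le\frac12$. The right side of \eqref{eq:taylor} has absolute value at most $(1-y)+\frac y2+\frac12y(1-y)\le1$.

\subsection{The necessary condition}

Let $\Delta\le\Delta_+$. Since $f''$ is Lipschitz, $\sqrt{|f''|}$ varies by $O(\Delta^{1/2})$ on $I$. Hence
\begin{equation*}
F(t+\Delta)-F(t)=\tau+O(\Delta^{3/2}\eps^{-1/2})=\tau+O(\eps^{1/5}).
\end{equation*}
Also $\Delta^3/\eps\le\eps^{2/5}$. By \eqref{eq:taylor}, $g$ fits on $I$ exactly when $0\le Q(y)\le1$ for all $y$, where
\begin{align*}
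Q(y)&\coloneq\tfrac12\big(1+\omega(g-f)(t+y\Delta)/\eps\big)\\
&=(1-y)u+yu'+4\big(\tau^2+O(\eps^{2/5})\big)y(1-y).
\end{align*}
Taking $y=\frac12$ gives $\tau^2\le1-\frac{u+u'}2+O(\eps^{2/5})$. The inequality $\sqrt{1+x}\le1+x/2$ proves (b).

\subsection{The sufficient condition}

In (c) we have $\tau\ge\frac12$, so $Q\ge0$. Maximizing the quadratic part of $Q$ gives
\begin{align*}
Q(y)&\le\frac{u+u'}2+\tau^2+\frac{(u-u')^2}{16\tau^2}+O(\eps^{2/5})\\
&\le1-2z+\tfrac94\delta^2+\tfrac14\delta^2+O(\eps^{2/5}).
\end{align*}
This is at most $1$ for small $\eps$, because $z\ge2\delta^2$ and $\delta^2\ge\eps^{1/5}$.

\section{A Small-Ball Estimate}\label{app:smallball}

We prove Lemma~\ref{lem:smallball} by the standard dyadic method surveyed in \cite{lishao}. \v{S}id\'ak's inequality \cite{sidak} states that jointly Gaussian centered variables satisfy
\begin{equation*}
\Pr(|X_k|\le a_k\text{ for all }k)\ge\prod_k\Pr(|X_k|\le a_k).
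\end{equation*}
It extends to countable families by taking limits. We also use the elementary bound
\begin{equation*}
-\log\Pr(|X_k|\le a)\le C\log\big(1+\Var(X_k)/a^2\big).
\end{equation*}

For $j\ge0$, divide $K$ into $2^j$ equal intervals. For such an interval $I$, let $X_I$ be the value of $X$ at its midpoint minus the average of $X$ at its endpoints. Dyadic interpolation gives
\begin{equation*}
\|X\|\le\max(|X(A)|,|X(B)|)+\sum_{j\ge0}\max_{I\text{ at level }j}|X_I|.
\end{equation*}
Neuron $i$ contributes to $X_I$ only if its breakpoint is interior to $I$, and its coefficient is then at most $|w_i||I|/4$ in absolute value. So the variances of the $X_I$ at level $j$ sum to at most $C4^{-j}$.

Choose $j_0$ with $2^{j_0}\le\delta^{-2/3}<2^{j_0+1}$, and put $\delta_j\coloneq\frac\delta{10}2^{-|j-j_0|/2}$. Then $\sum_j\delta_j\le0.6\,\delta$. Require $|X_I|\le\delta_j$ at every level $j$, and $|X(A)|,|X(B)|\le0.4\,\delta$. These requirements imply $\|X\|\le\delta$. The endpoint values have bounded variance. By \v{S}id\'ak's inequality and the concavity of the logarithm,
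\begin{align*}
&-\log\Pr(\|X\|\le\delta)\\
&\quad\le C\log\frac1\delta+C\sum_{j\ge0}2^j\log\big(1+C\,2^{3(j_0-j)+|j-j_0|}\big).
\end{align*}
The terms of the sum are $O(2^j(1+j_0-j))$ for $j\le j_0$ and $O(2^{2j_0-j})$ for $j>j_0$. The right side is therefore $O(2^{j_0})=O(\delta^{-2/3})$.

\end{document}
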